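# Minimax Estimation of Manifold Volumes and Noise-Free Integral Functionals under Unknown Sampling Densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $d$-dimensional manifold of smoothness $s$ can be reconstructed from $n$ random points at the rate $n^{-s/d}$, up to logarithms. The optimal rate for estimating its volume has remained unknown. We determine this rate, up to logarithms, for all $d\ge3$ and $s\ge2$ when the sampling density is unknown and has smoothness $t\in[s/2,s-1]$. The answer is the largest of three terms, caused by Monte Carlo error, the unknown density, and fine oscillations of the manifold. Each term dominates in some regime, and each is polynomially smaller than the reconstruction rate. For $d\ge4$, the rate $n^{-s/d-1/2}$ is attainable up to logarithms exactly when $t\ge d/2$. The same analysis gives minimax rates for the Dirichlet energy and the integral of a function observed without noise on an unknown random design.

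## 1 Introduction

Manifold learning infers the geometry of a data set from points sampled on it. One of the most basic geometric quantities is the volume, which normalizes the uniform measure and describes the size of the data set independently of how it was sampled. Locally, a sample from a manifold consists of exact values of a smooth function at random locations with an unknown density. The same kind of data arises when one integrates a deterministic reward from logged evaluations, or measures the roughness of a black-box predictor from its inputs and outputs.

Reconstruction of the manifold is well understood. For smoothness $s$ and dimension $d$, the optimal rate is $n^{-s/d}$ up to logarithms, both for the manifold (Aamari and Levrard, 2019) and for its normalized volume measure (Divol, 2022). Graph-based estimators of the volume are also available (Costa and Hero, 2004; Penrose and Yukich, 2013), with limit theory on the scale $n^{-1/2}$.

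These results leave the difficulty of volume estimation open. A scalar should be easier to estimate than a whole manifold, but there are two obstacles. Correcting a reconstruction requires weighting its residuals by the unknown density. Moreover, volume depends nonlinearly on derivatives, so oscillations too fine to reconstruct still contribute to it.

This paper quantifies both obstacles. For $d\ge3$, $s\ge2$ and $s/2\le t\le s-1$, we show that the minimax error is, up to logarithms,

$$
n^{-\frac sd-\frac12}\;+\;n^{-\frac{2(s+t)(s+d)}{d(2s+2t+d)}}\;+\;n^{-\frac{4(s-1)(2s-2+d)}{d(4s-4+d)}}.\tag{1.1}
$$

Our contributions are as follows. **1)** We construct a higher-order doubly robust estimator that attains (1.1) for the volume and for every smooth functional $\int F(x,f,\nabla f)\,dx$. **2)** We prove matching lower bounds for the volume and the Dirichlet energy. Since the labels are exact, we let a smooth random field play the role of noise. **3)** For the integral $\int f$, we show that the first two terms of (1.1) form the minimax rate for $d\ge3$, every $s>0$, and every $t\ge sd/(4s+2d)$.

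**Related work.** With a known design, control variates achieve the optimal integration rate $n^{-s/d-1/2}$ (Bakhvalov, 1959). Blanchet et al. (2023) treat moments $\int f^q$. For an unknown, sufficiently smooth design density, Delyon and Portier (2016) obtain rates faster than $n^{-1/2}$ by kernel weighting. Arias-Castro et al. (2019) use sample splitting to estimate the volume of a full-dimensional set from uniform points. Arias-Castro and Rodríguez-Casal (2017) and García Trillos et al. (2017) estimate perimeters from full-dimensional samples.

Several of our tools come from functional estimation with noisy data. Inverse weighting of residuals is the doubly robust construction of Robins et al. (1994). Higher-order corrections were developed by Bickel and Ritov (1988) and Birgé and Massart (1995), and their multiscale truncation by Kerkyacharian and Picard (1996) and Robins et al. (2008). Differences between nearby responses appear in variance estimation (Shen et al., 2020; Aronow and Lopatto, 2026). Robins et al. (2009) prove lower bounds by correlating two nuisance perturbations. Their argument relies on random responses, which our model does not have.

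Section 2 defines the models, and Section 3 describes the estimator. Section 4 states the results, and Section 5 proves them. Section 6 discusses the remaining cases. The lemmas are proved in the appendix.

**Notations.** We set $h=n^{-1/d}$ and $\gamma=s-1$, and take $n$ large. We write $a\lesssim b$ if $a\le Cb$, and $a\preceq b$ if $a\le C(\log n)^Cb$. Constants depend only on the parameters of the model and on the functional. The symbol $\partial$ denotes a first partial derivative, and $a\wedge b=\min\{a,b\}$.

## 2 Preliminaries on Hölder Functions and Manifolds

### 2.1 Noise-Free Regression

The norm $\|f\|_{C^s}$ bounds the derivatives of $f$ up to order $\lceil s\rceil-1$, and the Hölder seminorm of the top derivatives with exponent $s+1-\lceil s\rceil$. Let $\mathbb T^d$ be the unit torus.

**Definition 1 (Regression model).** We observe $(X_i,f(X_i))_{i\le n}$, where the $X_i$ are i.i.d. with density $p$ on $\mathbb T^d$. The function $f$ may be vector-valued. Both $f$ and $p$ are unknown, with $\|f\|_{C^s}\le L$, $\|p\|_{C^t}\le L$ and $p\ge1/L$, where $s,t>0$.

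For a known $C^\infty$ function $F$, we study

$$\mathcal T(f)=\int_{\mathbb T^d}F(x,f(x),\nabla f(x))\,dx.$$

Examples are the integral $\int f$, the Dirichlet energy $\int|\nabla f|^2$, and the entries of the gradient outer product $\int\nabla f\,\nabla f^\top$.

### 2.2 Distributions on Manifolds

**Definition 2 (Manifold model).** Let $s\ge2$, $0<t\le s-1$ and $D>d$. We observe $n$ i.i.d. points from a law $P$ on an unknown compact $d$-dimensional manifold $\mathcal M\subset B(0,L)\subset\mathbb R^D$. For every $z\in\mathcal M$, there are orthonormal coordinates $(x,y)\in\mathbb R^d\times\mathbb R^{D-d}$ centered at $z$, and functions $f,p$ on $\{|x|<1/L\}$, such that:

- inside $B(z,1/L)$, the manifold is the graph of $f$, and $P$ is the image of $p(x)\,dx$ under $x\mapsto(x,f(x))$;
- $f(0)=0$, $\nabla f(0)=0$, $\|f\|_{C^s}\le L$, $\|p\|_{C^t}\le L$ and $p\ge1/L$.

The volume element of a $C^s$ graph is $C^{s-1}$. Up to constants, the conditions on $p$ therefore say that $P$ has a $C^t$ density, bounded below, with respect to volume.

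In either model, *risk* means worst-case root mean squared error.

## 3 Two-Stage Estimation with Exact Labels

We describe the estimator in the regression model. Section 5.2 transfers it to manifolds. Define

$$\xi_{\rm den}=\frac{d-2t}{2s+2t+d},\qquad \xi_{\rm geo}=\frac{d}{4\gamma+d},$$

and the exponents

$$
\begin{aligned}
E_0&=s+d/2,\\
E_{\rm den}&=(s+t)(1+\xi_{\rm den})=s+\tfrac d2(1-\xi_{\rm den}),\\
E_{\rm geo}&=2\gamma(1+\xi_{\rm geo})=2\gamma+\tfrac d2(1-\xi_{\rm geo}).
\end{aligned}\tag{3.1}
$$

The terms of (1.1) are $h^{E_0}$, $h^{E_{\rm den}}$ and $h^{E_{\rm geo}}$. Put $E=E_0\wedge E_{\rm den}$ for the integral, and $E=E_0\wedge E_{\rm den}\wedge E_{\rm geo}$ otherwise. Each stage uses half of the sample.

**• Stage 1: Estimating $f$ and $p$.** We compute pilots $\hat f,\hat p$ and define

$$u=f-\hat f,\qquad \delta=p/\hat p-1,\qquad g=(1+\delta)u.$$

**Lemma 1.** Fix $K_0>0$ and let $\eta=n^{-t/(2t+d)}$. There are pilots obeying the bounds of Definition 1 such that, with probability at least $1-n^{-K_0}$, we have $\|u\|_\infty\preceq h^s$ and $\|\delta\|_\infty\preceq\eta$. On the same event, $\|\nabla u\|_\infty\preceq h^\gamma$ if $s\ge1$, and $\|\nabla\delta\|_\infty\preceq\eta/h$ if $t\ge1$.

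At a fresh design point $X$, the residual $u(X)$ is observed. For known $\varphi$,

$$\mathbb E\frac{\varphi(X)u(X)}{\hat p(X)}=\int\varphi g,\qquad \mathbb E\frac{\varphi(X)}{\hat p(X)}-\int\varphi=\int\varphi\delta.\tag{3.2}$$

**• Stage 2: Correcting the plug-in value.** This stage has four steps.

*(a) Monomials.* Expand $F$ around $(\hat f,\nabla\hat f)$ to third order. For the integral, or if $s\ge d/2+2$, stop at first order. Integrate the linear term by parts, so that it contains no derivative of $u$. Substitute

$$u=\frac g{1+\delta},\qquad \partial u=\frac{\partial g}{1+\delta}-\frac{g\,\partial\delta}{(1+\delta)^2},$$

and expand the negative powers of $1+\delta$ to a fixed order $N$ with $\eta^N\le h^E$.

The result is $\mathcal T(\hat f)$ plus finitely many *monomials* $\int a\,z_0\cdots z_k$ with known coefficients $a$. Each factor is of *$g$-type* (a component of $g$ or $\partial g$) or of *$\delta$-type* ($\delta$ or $\partial\delta$). Let $q\in\{1,2,3\}$ count the $g$-type factors. If $q=1$, then $a$ is bounded and no factor is differentiated. If $q\ge2$, at most $q$ factors are differentiated, and $a$ is bounded and Lipschitz because we then assume $s\ge2$.

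*(b) Blocks.* Fix a smooth, even, compactly supported kernel that reproduces polynomials of degree $2\lceil s\rceil+\lceil t\rceil$. Let $P_\lambda$ denote convolution with this kernel at bandwidth $h^{1+\lambda}$. With $J=\lceil\log(1/h)\rceil$, decompose every factor using

$$I=P_0+\sum_{\lambda\in\{1/J,\dots,1-1/J\}}(P_\lambda-P_{\lambda-1/J})+(I-P_{1-1/J}).$$

These pieces have *levels* $0$, $\lambda$ and $1$, respectively. In each resulting product, call the first factor of maximal level the *leader*. Fix the leader and the other levels, and sum over the level of the leader. We call a nonempty sum of this form a *block*.

Renumber the factors so that $z_0$ is the leader and the other levels are $\lambda_1\ge\dots\ge\lambda_k$. The sum telescopes, so the operator applied to $z_0$ is $I-P_{\lambda_1}$, $I-P_{\lambda_1-1/J}$, or $I$. The last occurs only if $\lambda_1=0$. Set

$$\lambda_0=\lambda_1,\qquad r_i=h^{1+\lambda_i},\qquad S=\lambda_1+\dots+\lambda_k,$$

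with $\lambda_0=\lambda_1=S=0$ when $k=0$. A factor is *fine* if $\lambda_i>0$.

*(c) Selection and estimation.* Let $\nu_i\in\{0,1\}$ indicate whether $z_i$ is differentiated. Define

$$
b_i=\begin{cases}s\lambda_i\wedge t(1+\lambda_i)&\text{for a $g$-type factor},\\ t(1+\lambda_i)&\text{for a fine $\delta$-type factor},\\ td/(2t+d)&\text{for any other $\delta$-type factor},\end{cases}
$$

and

$$W=qs-\sum_i\nu_i(1+\lambda_i),\qquad B=W+\sum_ib_i,\qquad V=W+\tfrac d2(1-S).\tag{3.3}$$

The exponents $B$ and $V$ will control the size of the block and the error of estimating it. We discard the block if $B\ge E$, and retain it otherwise.

Retained blocks turn out to have $\lambda_1<1$. Moving the leader's operator and derivative onto the other factors then writes the block as

$$\int\kappa(x_0,\dots,x_k)\prod_i\bar z_i(x_i)\,dx_0\cdots dx_k,\tag{3.4}$$

where $\kappa$ is known and $\bar z_i$ is $z_i$ without its derivative. Split the second half of the sample into $k+1$ folds of comparable size. Applying the empirical version of (3.2) to each variable, on its own fold, gives an unbiased estimator of (3.4).

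*(d) Exceptional blocks.* A block is *exceptional* if it consists of exactly two factors, both fine, differentiated and of $g$-type. We estimate retained blocks of this kind differently. Let $v,w$ be the two components of $u$ involved. Then

$$
\begin{aligned}
v(x)w(x')={}&-\tfrac12[v(x)-v(x')][w(x)-w(x')]\\
&+\tfrac12[v(x)w(x')-v(x')w(x)]+\tfrac12(vw)(x)+\tfrac12(vw)(x').
\end{aligned}\tag{3.5}
$$

Multiply by $\kappa(x,x')(1+\delta(x))(1+\delta(x'))$ and integrate. In the second term, replace $\kappa$ by its antisymmetric part, which leaves the integral unchanged. Estimate the first two terms by averaging over pairs from two folds, with weights $1/(\hat p(X)\hat p(X'))$.

Up to the factor $1/2$, each of the last two terms is a block in $\partial G$ and $\partial\delta$, where $G=vw(1+\delta)$. Assign it the exponents of the block $\partial g\cdot\partial\delta\cdot g$ with levels $(\lambda_1,\lambda_1,0)$. Treat it as in step (c), using $vw$ in place of $u$ in (3.2).

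The final estimator is $\mathcal T(\hat f)$ plus all estimated terms, clipped to a fixed interval containing the range of $\mathcal T$.

## 4 Main Results

### 4.1 Upper Bounds

Let $t_*=sd/(4s+2d)$. Note that $t_*<\min\{s/2,d/4\}$.

**Assumption 1.** We have $s\ge2$ and $t\ge t_*$. If $s<d/2+2$, we also have $t\ge s/2$.

Assumption 1 holds whenever $s\ge2$ and $t\ge s/2$. In particular, it holds for $t=s-1$, the natural regularity of a density on a $C^s$ manifold.

**Theorem 1.** In the regression model, for every $d\ge1$, the estimator of Section 3 has risk $\preceq n^{-E/d}$ in each of the following cases:

1. the functional is the integral, $s>0$ and $t\ge t_*$;
2. $F$ is any smooth function and Assumption 1 holds.

**Theorem 2.** In the manifold model, under Assumption 1, there is an estimator of $\operatorname{vol}(\mathcal M)$ with risk $\preceq n^{-E/d}$. The same holds for $\int_{\mathcal M}\varphi\,d\mathrm{vol}$, for any known smooth $\varphi$ on $\mathbb R^D$.

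### 4.2 Lower Bounds and Minimax Rates

**Theorem 3.** Let $L$ exceed a constant depending on $d,D,s,t$. Consider the integral with $s>0$, the Dirichlet energy with $s\ge2$, or the volume in the manifold model. For every $t$ allowed by the model, the minimax risk $\mathcal R_n$ satisfies:

1. $\mathcal R_n\gtrsim n^{-E_0/d}$;
2. $\mathcal R_n\succeq n^{-E_{\rm den}/d}$ if $d\ge3$;
3. $\mathcal R_n\succeq n^{-E_{\rm geo}/d}$ if $d\ge3$, for the Dirichlet energy and the volume.

**Corollary 1.** Let $d\ge3$ and let $L$ be large enough. The following hold up to logarithmic factors.

1. Under Assumption 1, the minimax rate for the volume and for the Dirichlet energy is (1.1).
2. For $s>0$ and $t\ge t_*$, the minimax rate for the integral is $n^{-(E_0\wedge E_{\rm den})/d}$.
3. For $d\ge4$, the volume can be estimated at the rate $n^{-s/d-1/2}$ if and only if $t\ge d/2$.

The first two claims combine the theorems. For the third, (3.1) gives

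$$E_{\rm den}\ge E_0\iff t\ge d/2,\qquad E_{\rm geo}\ge E_0\iff(\gamma-1)(4\gamma+d)\ge d^2/2.\tag{4.1}$$

If $d\ge4$ and $d/2\le t\le\gamma$, both inequalities and Assumption 1 hold. If $t<d/2$, part 2 of Theorem 3 applies.

All three regimes occur. For $d=10$ and $t=s-1$, the rates are as follows.

| $s$ | Reconstruction | Volume | Dominant term |
|---|---|---|---|
| 2 | $n^{-1/5}$ | $n^{-12/35}$ | geometric |
| 3 | $n^{-3/10}$ | $n^{-28/45}$ | geometric |
| 4 | $n^{-2/5}$ | $n^{-49/60}$ | density |
| 5 | $n^{-1/2}$ | $n^{-27/28}$ | density |
| 7 | $n^{-7/10}$ | $n^{-6/5}$ | Monte Carlo |

## 5 Proof of Main Results

### 5.1 Proof of Theorem 1

Take $K_0\ge2E/d$ in Lemma 1. By clipping, the failure event contributes $O(h^E)$ to the risk. We condition on pilots in the successful event, and use two lemmas.

**Lemma 2.**

(i) Every block has absolute value $\preceq h^B$. This includes the blocks in $\partial G$ and $\partial\delta$.

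(ii) Suppose $r_i\le h$ and

$$|H(x_0,\dots,x_k)|\le M\prod_{i\ge1}r_i^{-d}\,\mathbf 1\{|x_i-x_0|\le Cr_i\}.$$

Average each variable of $H$ over its own fold with weight $1/\hat p$, or integrate it against Lebesgue measure. The resulting statistic has standard deviation $\lesssim Mn^{-1/2}\prod_{i\ge1}(nr_i^d)^{-1/2}$.

**Lemma 3.** Under the hypotheses of Theorem 1, every non-exceptional block satisfies $\max\{B,V\}\ge E$.

**• Bounding the expansion error.** The third-order Taylor remainder is $\preceq h^{4\gamma}\le h^{E_{\rm geo}}$. If $s\ge d/2+2$, the first-order remainder is $\preceq h^{2\gamma}\le h^{E_0}$. For the integral there is no remainder. Truncating the series in $\delta$ costs $\preceq\eta^N\le h^E$.

**• Bounding the discarded blocks.** Each is $\preceq h^E$ by Lemma 2(i).

**• Bounding the retained non-exceptional blocks.** Lemma 3 gives $V\ge E>B$. Since all $b_i\ge0$, this forces $S<1$, so (3.4) applies.

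For $i\ge1$, the operator on $\bar z_i$ is convolution with a kernel $k_i$ of size $O(r_i^{-d-\nu_i})$ and support radius $O(r_i)$. If $\mathcal L$ is the leader's operator, then

$$\kappa(x_0,\dots,x_k)=(-\partial)^{\nu_0}\mathcal L\Big[a\prod_{i\ge1}k_i(\cdot-x_i)\Big](x_0).\tag{5.1}$$

The operator $\mathcal L$ is bounded on $L^\infty$ and enlarges supports by $O(r_0)$, where $r_0\le r_i$ for all $i$. A derivative costs $O(1/r_0)$, since $a$ is Lipschitz whenever $\nu_0=1$. Each of the $q$ residuals is $\preceq h^s$. Lemma 2(ii) therefore applies with

$$M\preceq h^{qs}\prod_ir_i^{-\nu_i}=h^W.$$

The standard deviation is $\preceq h^V\le h^E$.

**• Bounding the retained exceptional blocks.** These occur only when $t\ge s/2$, so $B=2\gamma(1+\lambda_1)$. Retention implies $\lambda_1<\xi_{\rm geo}$. Put $r=r_1\ge h^2$. By (5.1), $\kappa$ has size $O(r^{-d-2})$ and is supported on $|x-x'|\lesssim r$.

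On this support, each difference of residuals is $\preceq rh^\gamma$. The first term of (3.5) thus satisfies Lemma 2(ii) with $M\preceq h^{2\gamma}$.

Freezing the Lipschitz coefficient in (5.1) gives

$$\kappa(x,x')=a(x')\,\omega(x-x')+O(r^{-d-1}).$$

Here $\omega$ is a second derivative of an even kernel, so it is even. The antisymmetric part of $\kappa$ is therefore $O(r^{-d-1})$, and the second term of (3.5) has $M\preceq h^{2s}/r\le h^{2\gamma}$.

Both terms have standard deviation $\preceq h^{2\gamma+d(1-\lambda_1)/2}\le h^{E_{\rm geo}}$.

The last two terms have $M\preceq h^{2s}r^{-2}$, which agrees with their assigned exponent $V$. Their assigned exponents are those of a non-exceptional block. By Lemmas 2 and 3, each contributes $\preceq h^E$, whether it is discarded or estimated.

**• Putting the bounds together.** The number of blocks is polylogarithmic in $n$. Minkowski's inequality completes the proof. ∎

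### 5.2 Proof of Theorem 2

**• Constructing charts.** Fix a small constant $\tau>0$. With probability $1-O(e^{-cn})$, the first half of the sample is $\tau^2$-dense in $\mathcal M$. Select a maximal $\tau/4$-separated subset $\{z_a\}$ of these points. It has bounded cardinality, and the balls $B(z_a,\tau/2)$ cover $\mathcal M$. Choose smooth functions $\chi_a$ supported in $B(z_a,\tau)$, with uniformly bounded derivatives, that sum to one on the union of the smaller balls.

Let $\Pi_a$ be a $d$-plane through $z_a$ minimizing the largest distance to the first-half points in $B(z_a,\tau)$. The tangent plane achieves distance $O(\tau^2)$. Moreover, every point of the tangent disc of radius $\tau/2$ is within $O(\tau^2)$ of one of these sample points. Hence $\Pi_a$ makes an angle $O(\tau)$ with the tangent plane.

For small $\tau$, the inverse function theorem writes $\mathcal M\cap B(z_a,4\tau)$ as a graph $y=f_a(x)$ over a subset of $\Pi_a$ containing $\{|x|\le3\tau\}$. The function $f_a$ has bounded $C^s$ norm. Since $t\le s-1$, the projected density $p_a$ has bounded $C^t$ norm and is bounded below. We have

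$$\int_{\mathcal M}\varphi\,d\mathrm{vol}=\sum_a\int(\varphi\chi_a)(x,f_a(x))\sqrt{\det(I+\nabla f_a^\top\nabla f_a)}\,dx.\tag{5.2}$$

**• Reducing to the regression model.** Embed $\{|x|\le3\tau\}$ in $\mathbb T^d$, and fix three smooth functions:

- a cutoff $\zeta_0$, equal to one on $|x|\le\tau$ and zero outside $|x|<3\tau/2$;
- a cutoff $\zeta\in[0,1]$, equal to one on $|x|\le2\tau$ and zero outside $|x|<3\tau$;
- a density $\pi$, zero on $|x|\le3\tau/2$ and bounded below outside $|x|<2\tau$.

If a second-half observation $(x,y)$ lies in $B(z_a,4\tau)$, keep it with probability $\zeta(x)/2$ and give it the label $\zeta_0(x)y$. Replace every observation not kept by an independent draw from $\pi$ with label zero.

The resulting data are exact values of $\zeta_0f_a$ on an i.i.d. design. Its density is $\zeta p_a/2+\alpha\pi$ for some $\alpha\in[1/2,1]$. This is the regression model with a larger constant $L$. Apply Theorem 1 to each summand of (5.2), and clip the sum to a fixed interval. ∎

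### 5.3 Proof of Theorem 3

**• A common setting.** We perturb a smooth scalar function $f_0$ and a smooth positive design density $p_0$ inside a fixed small cube $Q$. For the volume, we start from the uniform law on the unit sphere in $\mathbb R^{d+1}\subset\mathbb R^D$, with $f_0(x)=\sqrt{1-|x|^2}$. In the regression model, we take $p_0=1$ and $f_0=-|x|^2$ on $Q$.

Up to an additive constant, both nonlinear targets have the form $\mathcal T(f)=\int_Q\Phi(\nabla f)$, with $\Phi(z)=\sqrt{1+|z|^2}$ or $\Phi(z)=|z|^2$. The Hessian of $\Phi$ is bounded and positive definite. On $Q$ we have

$$b:=-\operatorname{div}\big[\nabla\Phi(\nabla f_0)\big]\ge c>0.$$

For $w$ vanishing on $\partial Q$, integration by parts and convexity give

$$0\le\mathcal T(f_0+w)-\mathcal T(f_0)-\int bw\lesssim\int|\nabla w|^2.\tag{5.3}$$

For the integral, the middle expression is zero with $b=1$. In all cases, perturbations with disjoint supports contribute additively.

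Fix a nonzero smooth $\psi$ with values in $[0,1]$ and compact support in $(0,1)^d$.

**• The Monte Carlo term.** Place $\asymp h^{-d}$ disjoint cells of side $h$ in $Q$. Independently in each cell, with probability $1/2$, add a rescaled copy of $\psi$ multiplied by $h^s$. By (5.3), each bump changes the target by at least $ch^{s+d}$. Each cell is empty with probability bounded below, and the posterior law of its bump then equals the prior. The expected posterior variance of the target is therefore $\gtrsim h^{-d}h^{2s+2d}$. This proves part 1.

Part 2 now needs a proof only if $E_{\rm den}<E_0$, and part 3 only if $E_{\rm geo}<E_0$. We assume the relevant inequality below.

**• A smooth substitute for noise.** Use $\asymp\bar h^{-d}$ cells of side $\bar h=(c_0/(n\log n))^{1/d}$, with $c_0$ small. Rescale each cell to $[0,1]^d$. Let $\chi$ be smooth, positive in the open cube, equal to one on $\operatorname{supp}\psi$, and zero outside the cube. Define

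$$U(x)=\chi(x)\sum_{\alpha\in\mathbb N^d}2^{-|\alpha|}\varepsilon_\alpha x^\alpha,$$

with independent standard Gaussian $\varepsilon_\alpha$. For distinct interior points $x_1,\dots,x_m$, the covariance matrix $\Sigma$ of $(U(x_i))_i$ is invertible, by polynomial interpolation. Write

$$\|v\|_*^2=v^\top\Sigma^{-1}v,\qquad \ell_{ij}=|x_i-x_j|.$$

Let $e_i$ be the coordinate vectors of $\mathbb R^m$, and let $\mathcal G$ be the event that $\ell_{ij}\ge1/n$ for all $i\ne j$.

**Lemma 4.** Let $d\ge3$. Let $x_1,\dots,x_m$ be a Poisson process on $[0,1]^d$ with intensity at most $\mu\le c/\log n$, where $c$ is small enough. In the sums below, restrict the points to $\operatorname{supp}\psi$ and the pairs to $\ell_{ij}\le\rho\le1$. Then

$$\mathbb E\Big[\mathbf 1_{\mathcal G}\,m^3\sum_i\|e_i\|_*^2\Big]\lesssim1,\qquad \mathbb E\Big[\mathbf 1_{\mathcal G}\,m^2\sum_{i<j}\|e_i+e_j\|_*^2\Big]\lesssim\mu^2\rho^d,\tag{5.4}$$

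$$\mathbb E\Big[\mathbf 1_{\mathcal G}\,m^2\sum_{i<j}\ell_{ij}^4\|e_i\|_*^2\|e_j\|_*^2\Big]\lesssim\mu^2\rho^d.\tag{5.5}$$

We also need fine-scale fields. Let $Z,Z'$ be independent copies of white noise convolved with a smooth radial function of unit $L^2$ norm, supported in $B(0,1/2)$. Their covariance $R$ is smooth and radial, is supported in $B(0,1)$, and has $R(0)=1$.

We will take $\bar h\le\rho\le1$. Put $A=C\sqrt{\log n}$ with $C$ large. Gaussian concentration for suprema and a union bound over unit cubes give the following event probability at least $1-n^{-3}$: all derivatives up to order $\lceil s\rceil+\lceil t\rceil$ of $U$, and of $Z,Z'$ on $[0,2/\rho]^d$, are bounded by $A$. Call a cell *regular* on this event. Different cells use independent fields, and all cells are regular with probability $1-o(1)$.

**• Reduction to a path of priors.** Each construction specifies a perturbation $u_\theta$ and a bounded density tilt $\Lambda$ in every cell, with $\Lambda=1$ elsewhere. We add $\bar h^sA^{-1}u_\theta$ to $f_0$, and use the design density proportional to $p_0\Lambda$.

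When all cells are regular, both constructions have bounded $C^s$ and $C^t$ norms, by scaling. They then belong to the regression model for large $L$. They also belong to the manifold model, because the perturbation tends to zero in $C^1$ and changes of chart have $C^{s-1}$ Jacobians.

Give the statistician a Poisson sample whose intensity is $2n$ times the tilted base measure. Since $\Lambda\to1$ uniformly, this supplies $n$ i.i.d. observations with probability $1-o(1)$. The rescaled intensity in each cell is at most $\mu\asymp c_0/\log n$. The law of the design will not depend on $\theta$, and $\mathcal G$ holds in all cells with probability $1-o(1)$.

Let $\phi$ be a test function with $|\phi|\le1$ that vanishes unless $\mathcal G$ holds in every cell. For each path we will show that

$$\frac d{d\theta}\mathbb E_\theta\phi=\mathbb E_\theta\Big[\phi\sum_{\text{cells }c}\mathcal S_c\Big],\qquad \mathbb E[\mathbf 1_{\mathcal G}\mathcal S_c^2]=o(\bar h^d),\tag{5.6}$$

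uniformly in $\theta$ and $c$, where the variables $\mathbf 1_{\mathcal G}\mathcal S_c$ are independent and centered. By approximation, it suffices to treat $\phi$ that are smooth and compactly supported in the responses, and that vanish when the sample size is large enough.

By Cauchy–Schwarz, (5.6) makes the total variation distance between the endpoint laws $o(1)$. By (5.3) and independence of the cells, the target has prior standard deviation $O(\bar h^{s+d/2})$. For the nonlinear targets, this uses $2\gamma\ge s$.

Suppose the endpoint means of the target differ by $\epsilon\gg\bar h^{E_0}$. An estimator with risk $o(\epsilon)$ would then distinguish the endpoints with error probability $o(1)$, by thresholding at the midpoint. This is impossible, so $\mathcal R_n\gtrsim\epsilon$.

**• The geometric term.** Take $\Lambda=1$ and $\rho=\bar h^{\xi_{\rm geo}}$. For $0\le\theta\le1$, set

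$$u_\theta(x)=U(x)+\rho^s\psi(x)\big[\sqrt{1-\theta}\,Z(x/\rho)+\sqrt\theta\,Z'(2x/\rho)\big].$$

Given the design, the rescaled responses are centered Gaussian. Their covariance $\Sigma_\theta$ dominates $\Sigma$, and its derivative in $\theta$ has entries

$$\Gamma_{ij}=\rho^{2s}\psi(x_i)\psi(x_j)\big[R(2(x_i-x_j)/\rho)-R((x_i-x_j)/\rho)\big].$$

Thus $\Gamma_{ii}=0$ and $|\Gamma_{ij}|\lesssim\rho^{2\gamma}\ell_{ij}^2\mathbf 1\{\ell_{ij}\le\rho\}$. The Gaussian score $\mathcal S_c$ is conditionally centered, with conditional variance

$$\tfrac12\|\Sigma_\theta^{-1/2}\Gamma\Sigma_\theta^{-1/2}\|_F^2\le2\Big(\sum_{i<j}|\Gamma_{ij}|\,\|e_i\|_*\|e_j\|_*\Big)^2.$$

Cauchy–Schwarz and (5.5) give

$$\mathbb E[\mathbf 1_{\mathcal G}\mathcal S_c^2]\lesssim\mu^2\rho^{4\gamma+d}=\mu^2\bar h^d,$$

which proves (5.6).

At a fixed point, $Z$ and $\nabla Z$ are independent, and $\nabla Z$ has covariance $\sigma^2I$ with $\sigma>0$. Hence $\nabla u_1(x)$ has the law of $\nabla u_0(x)$ plus an independent centered Gaussian vector with covariance $3\sigma^2\rho^{2\gamma}\psi(x)^2I$. The function $\Phi$ is convex, and strongly convex on bounded sets. The endpoint means therefore differ by

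$$\epsilon\gtrsim A^{-2}(\bar h\rho)^{2\gamma}=A^{-2}\bar h^{E_{\rm geo}}\gg\bar h^{E_0}.$$

This proves part 3.

**• The density term.** Take $\rho=\bar h^{\xi_{\rm den}}$ and $a=(\bar h\rho)^t/A$. Let $\vartheta$ be smooth, with $\vartheta(z)=z$ on $[-A,A]$, $|\vartheta|\le2A$ and $|\vartheta'|\le1$. For $0\le\theta\le\pi/2$, put $Z_\theta=Z\sin\theta+Z'\cos\theta$, and define

$$
\begin{aligned}
\Lambda(x)&=\exp\{a\psi(x)\vartheta(Z(x/\rho))\},\\
u_\theta(x)&=U(x)+\rho^s\psi(x)Z_\theta(x/\rho)-a\rho^s\psi(x)^2\sin\theta.
\end{aligned}
$$

The last term shifts the target. The correlation between $Z_\theta$ and the design is chosen to conceal this shift at isolated observations.

Write $R_\rho=R(\cdot/\rho)$, $\psi_i=\psi(x_i)$ and $\beta(x)=\psi(x)\vartheta'(Z(x/\rho))$. Let $\mu_0(x)$ be the untilted intensity in the cell. The likelihood ratio of the tilted design is

$$\exp\Big\{-\int\mu_0(\Lambda-1)\Big\}\prod_j\Lambda(x_j).$$

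The field $\dot Z_\theta=Z\cos\theta-Z'\sin\theta$ is independent of $Z_\theta$, and $Z=Z_\theta\sin\theta+\dot Z_\theta\cos\theta$. Differentiate $\mathbb E_\theta\phi$ through the responses $y_i=u_\theta(x_i)$, and apply Gaussian integration by parts in $\dot Z_\theta$ with $Z_\theta$ fixed. Only the likelihood ratio depends on $\dot Z_\theta$. The cell therefore contributes $a\rho^s\cos\theta\;\mathbb E[\nabla_y\phi\cdot v]$, where

$$v_i=\psi_i\Big[\sum_j\beta(x_j)R_\rho(x_i-x_j)-\psi_i-\int(\mu_0\Lambda\beta)(x)R_\rho(x_i-x)\,dx\Big].$$

The field $U$ is independent of the design and of $Z,Z'$. A second integration by parts, in $\mathbf U=(U(x_i))_i$, gives the identity in (5.6) with

$$\mathcal S_c=a\rho^s\cos\theta\;v^\top\Sigma^{-1}\mathbf U.$$

Given the design and $Z$, this variable is centered, with variance at most $a^2\rho^{2s}\|v\|_*^2$.

If $|Z(\cdot/\rho)|\le A$ throughout the cell, then $\beta=\psi$, and the term $j=i$ cancels $\psi_i$. In that case,

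$$v=\sum_{i<j}\psi_i\psi_jR_\rho(x_i-x_j)(e_i+e_j)+\sum_iO(\rho^d)\psi_ie_i.$$

The complementary event has probability at most $n^{-3}$, and on it $|v_i|\lesssim m\psi_i$. Applying (5.4) conditionally on $Z$ gives

$$\mathbb E[\mathbf 1_{\mathcal G}\|v\|_*^2]\lesssim\rho^d+\rho^{2d}+n^{-3}\lesssim\rho^d.$$

Thus $\mathbb E[\mathbf 1_{\mathcal G}\mathcal S_c^2]\lesssim a^2\rho^{2s+d}=\bar h^d/A^2$, which proves (5.6).

In the original coordinates, the endpoint perturbations are distributed as $w$ and $w-\varsigma$. Here $\varsigma\ge0$ is a deterministic sum of rescaled copies of $\psi^2$, with

$$\int\varsigma\asymp\|\varsigma\|_\infty\asymp A^{-2}\bar h^{E_{\rm den}}.$$

For the integral, the endpoint means differ by $\int\varsigma$. For the nonlinear targets, we have $\mathbb E|\nabla w|+|\nabla\varsigma|\lesssim\bar h^\gamma/A$ and $|\nabla\varsigma|\lesssim\|\varsigma\|_\infty/\bar h$. The bounded Hessian of $\Phi$ then gives

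$$\mathbb E[\mathcal T(f_0+w)-\mathcal T(f_0+w-\varsigma)]=\int b\varsigma+O(\bar h^{\gamma-1}A^{-1}\|\varsigma\|_\infty).$$

The error is of smaller order because $\gamma\ge1$ and $A\to\infty$. In all cases, $\epsilon\gtrsim A^{-2}\bar h^{E_{\rm den}}\gg\bar h^{E_0}$. This proves part 2. ∎

## 6 Conclusion and Discussion

We have determined the minimax exponent for manifold volume and Dirichlet energy in every dimension $d\ge3$ under Assumption 1, and for noise-free integration when $d\ge3$ and $t\ge t_*$. Three limitations remain.

**• Curves and surfaces.** The upper bounds also hold for $d\le2$. By (4.1) and part 1 of Theorem 3, they are sharp there when $t\ge d/2$ and, for the nonlinear targets, $s\ge5/2$. We make no claim of optimality in the other cases with $d\le2$.

**• Rough densities.** The lower bounds hold for every $t>0$, but we have no matching upper bound outside the hypotheses of Theorems 1 and 2. The results of Aronow and Lopatto (2026) for noisy regression suggest that further regimes may appear.

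**• Logarithms and implementation.** We have not identified the logarithmic factors. The estimator uses the parameters $s,t,L$, and we have not addressed adaptation or computational efficiency.

## Appendix A: Proof of Lemma 1

Take a finite $h^s$-net, in supremum norm, of the Hölder ball containing $f$. Choose $\hat f$ from this net to minimize the largest residual. Then $|u|\le h^s$ at all first-stage points, and $\|u\|_{C^s}\le2L$.

A union bound shows that these points are $h'$-dense, with $h'=C(\log n/n)^{1/d}$, with probability at least $1-n^{-K_0}/2$. On a ball of radius $C_1h'$, the Taylor polynomial of $u$ is therefore $O(h'^s)$ on an $O(h')$-net. For large $C_1$, Markov's polynomial inequality bounds its supremum by twice its maximum on the net, and bounds its gradient by $O(h'^{s-1})$. Adding the Taylor remainders proves the claims about $u$.

Next take a kernel estimator of $p$ with the kernel of Section 3 and bandwidth $n^{-1/(2t+d)}$. Its bias is $O(\eta)$. Bernstein's inequality on a polynomially fine grid bounds its stochastic supremum error by $\preceq\eta$, with probability at least $1-n^{-K_0}/2$. Let $\hat p$ be the nearest member of a finite $\eta$-net of the density class. Then $\|\delta\|_\infty\preceq\eta$ and $\|\delta\|_{C^t}\lesssim1$. If $t\ge1$, Taylor's theorem and Markov's inequality at scale $h$ give

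$$h\|\nabla\delta\|_\infty\lesssim\|\delta\|_\infty+h^t\preceq\eta.\qquad∎$$

## Appendix B: Proof of Lemma 2

**(i)** Fix $r\le h$. Say that a function has *type* $(\alpha,\beta)$, with $\beta\le\alpha$, if its supremum is $\preceq\alpha$ and it is within $\preceq\beta$ of a polynomial on each ball of radius $O(r)$. A product of functions of types $(\alpha,\beta)$ and $(\alpha',\beta')$ has type $(\alpha\alpha',\alpha\beta'+\alpha'\beta)$, and the polynomial degrees add.

By Taylor's theorem, $u$ has type $(h^s,r^s)$ and $1+\delta$ has type $(1,r^t)$. Derivatives occur only when $s\ge2$ and $t\ge s/2\ge1$. In that case, $\partial u$ has type $(h^\gamma,r^\gamma)$ and $\partial\delta$ has type $(1,r^{t-1})$.

For $\nu\in\{0,1\}$, the product rule now gives the following local approximation errors:

- $r^{t-\nu}$ for $\partial^\nu\delta$;
- $r^{-\nu}(r^s+h^sr^t)$ for $\partial^\nu g$;
- $h^sr^{-1}(r^s+h^sr^t)$ for $\partial G$.

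All polynomials involved have degree at most $2\lceil s\rceil+\lceil t\rceil$. The operator on a fine factor annihilates them and is bounded on $L^\infty$. These errors therefore bound the fine factors, with $r=r_i$. Lemma 1 bounds the other factors by $h^{s-\nu}$ or $\eta h^{-\nu}$. Multiplying gives $h^B$.

**(ii)** For a nonempty set $\mathcal A$ of averaged variables, let $H_{\mathcal A}$ be the integral of $|H|$ over all other variables. Since $p$ and $1/\hat p$ are bounded, the Hoeffding decomposition bounds the variance by

$$C\sum_{\mathcal A}n^{-|\mathcal A|}\int H_{\mathcal A}^2.$$

Choose $i_0=0$ if $0\in\mathcal A$, and any $i_0\in\mathcal A$ otherwise. The hypothesis gives

$$\int H_{\mathcal A}\lesssim M,\qquad \|H_{\mathcal A}\|_\infty\lesssim M\prod_{i\in\mathcal A\setminus\{i_0\}}r_i^{-d}.$$

Because $nr_i^d\le1$, every summand is $\lesssim M^2n^{-1}\prod_{i\ge1}(nr_i^d)^{-1}$. ∎

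## Appendix C: Proof of Lemma 3

If $S=0$, then $V\ge E_0$. For $q\ge2$, this uses $q\gamma\ge s$. Assume $S>0$. There are then at least two fine factors, and all levels together sum to $S+\lambda_1$. Let $j$ count the fine $\delta$-type factors.

**• The case $q=1$.** Here $W=s$ and $j\ge1$. If $t\ge d/2$, then $B\ge s+t\ge E_0$.

Otherwise, put $\xi=\xi_{\rm den}\in(0,1)$. If $S\le\xi$, then $V\ge E_{\rm den}$. If $S>\xi$, scale all levels down until $S=\xi$, which cannot increase $B$. It remains to show that

$$\sum_ib_i\ge t+(s+t)\xi.\tag{C.1}$$

The condition $t\ge t_*$ is equivalent to $t(1+\xi)\ge s\xi$. It implies $2t\ge s\xi$. It also implies $b_i=s\lambda_i$ for the $g$-type factor, since $\lambda_i\le\xi$.

- If $j=1$, the two fine factors have level $\xi$, and (C.1) follows directly.
- If $j=2$ and $g$ has level $\lambda_1$, then $\lambda_1\ge\xi/2$. The sum is at least $2t+t\xi+s\xi/2$, which suffices.
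- If $j=2$ and $g$ has a smaller level $\lambda$, then $0\le\lambda\le\xi/2$. The sum is at least $2t+2t(\xi-\lambda)+s\lambda$. This is affine in $\lambda$ and satisfies (C.1) at both endpoints.
- If $j\ge3$, the $\delta$-type levels sum to at least $\xi$. The sum is at least $3t+t\xi$, which suffices.

In the remaining cases, $t\ge s/2$. Hence $t(1+\lambda)\ge s\lambda$ on $[0,1]$, and $b_i\ge s\lambda_i$ for every factor. From now on, put $\xi=\xi_{\rm geo}$.

**• The case $q=3$.** We have $W\ge3\gamma-(S+\lambda_1)$, so $B\ge3\gamma+\gamma(S+\lambda_1)$. If $B<E_{\rm geo}$, then

$$S+\lambda_1<2\xi-1\le\xi\le\gamma.$$

It follows that $V\ge2\gamma+\frac d2(1-\xi)=E_{\rm geo}$.

**• The case $q=2$ without a $\delta$-type factor.** The block is non-exceptional, so at most one factor is differentiated and $W\ge2\gamma$. Thus $B\ge2\gamma(1+S)$ and $V\ge2\gamma+\frac d2(1-S)$. One of these is at least $E_{\rm geo}$.

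For all other blocks with $q=2$, we use

$$W\ge2\gamma-2\lambda_1,\qquad V\ge2\gamma+\frac d2-\frac{d+4}2S.\tag{C.2}$$

**• The case $q=2$ with a $\delta$-type factor and $j=0$.** Here $S=\lambda_1$ and

$$B\ge2\gamma+2\gamma S+\frac{td}{2t+d}.$$

If $V<E_{\rm geo}$, then $S>d\xi/(d+4)$ by (C.2). Since $s^2\ge4\gamma$, we have

$$s(4\gamma+d)(d+4)=16\gamma s+sd(4s+d)\ge16\gamma(s+d).$$

Consequently,

$$\frac{td}{2t+d}\ge\frac{sd}{2(s+d)}\ge\frac{8\gamma\xi}{d+4},$$

and $B\ge2\gamma(1+\xi)=E_{\rm geo}$.

**• The case $q=2$ with $j\ge1$.** Define

$$\bar t=t\wedge s\ge s/2,\qquad e=E-2\gamma,\qquad w=1-2e/d,\qquad c_*=2\gamma\wedge(\gamma+3\bar t/2).$$

By (C.2), $B-2\gamma\ge j\bar t+\Psi$, where

$$\Psi=s\sum_{g\text{-type}}\lambda_i+\bar t\sum_{\delta\text{-type}}\lambda_i-2\lambda_1\ge0.$$

We may therefore assume $e>0$. Since $E\le E_{\rm geo}$, we have $\xi\le w<1$ and $e\le2\gamma w$.

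We first show that

$$e\le c_*w.\tag{C.3}$$

Only the case $t<2\gamma/3$ needs an argument. There, $t\ge s/2$ forces $s>4$, and hence $t<s-2$. From $E\le E_{\rm den}$ and $E-s\ge e$, we obtain $\xi_{\rm den}\le w$. Therefore

$$e\le t+2-s+(s+t)w\le(2t+2)w\le(\gamma+3t/2)w.$$

The last step uses $t<s-2<2(s-3)$. This proves (C.3).

Next we show that $j\bar t+\Psi\ge c_*$ when the levels are normalized to $S=1$.

- If $j=1$, there are at most three fine factors, so $\lambda_1\in[1/2,1]$. We have $\bar t+\Psi\ge s+\bar t+(\bar t-2)\lambda_1$. The endpoint values are $\gamma+3\bar t/2$ and $s+2\bar t-2\ge2\gamma$.
- If $j=2$, then $2\bar t+\Psi\ge s+2\bar t+(2\bar t-s-2)\lambda_1$. The values at $\lambda_1=0$ and $\lambda_1=1$ are $s+2\bar t$ and $4\bar t-2$, both at least $2\gamma$.
- If $j\ge3$, then $j\bar t+\Psi\ge3\bar t+\bar t(1+\lambda_1)-2\lambda_1\ge4\bar t-2\ge2\gamma$.

The function $\Psi$ is homogeneous in the levels. If $S\ge1$, we thus have $B-2\gamma\ge c_*\ge e$. If $S<1$, we have

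$$B-2\gamma\ge c_*S+\bar t(1-S).\tag{C.4}$$

Suppose that $V<E$. By (C.2), $S>S_0:=dw/(d+4)$. The right side of (C.4) is affine in $S$ and is at least $e$ at $S=1$. At $S=S_0$, (C.3) bounds it below by

$$\frac{de+\bar t(4+2e)}{d+4}\ge e.$$

The final inequality holds because $e\le2\gamma$ gives $2e/(e+2)\le2\gamma/s\le s/2\le\bar t$. Hence $B\ge E$. ∎

## Appendix D: Proof of Lemma 4

Let $P$ be a polynomial of degree at most $2m$. Adding $\chi P$ to $U$ shifts the coefficients $(\varepsilon_\alpha)$ by a vector of norm at most $4^m\|P\|_1$, where $\|P\|_1$ is the sum of the absolute coefficients. Hence

$$\|((\chi P)(x_k))_k\|_*\le4^m\|P\|_1.\tag{D.1}$$

The norm $\|\cdot\|_1$ is submultiplicative.

For distinct points of the cube, define

$$\Delta(x;y,y')=\max\{\operatorname{dist}(x,\operatorname{line}(y,y')),\ |x-y|\,|x-y'|\}.$$

There is an affine function equal to one at $x$ and zero at $y$, with norm $\lesssim1/|x-y|$. There is also a polynomial of degree at most two that equals one at $x$, vanishes at $y$ and $y'$, and has norm $\lesssim1/\Delta(x;y,y')$. To obtain it, use either an affine function vanishing on the line or a product of two affine functions.

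**• Proof of (5.4).** Multiply the affine functions for $e_i$. For $e_i+e_j$, multiply one minus the polynomials associated with $(x_k;x_i,x_j)$. Since $\chi=1$ on $\operatorname{supp}\psi$, (D.1) gives

$$\|e_i\|_*\le C^m\prod_{k\ne i}\ell_{ik}^{-1},\qquad \|e_i+e_j\|_*\le C^m\prod_{k\ne i,j}\Delta(x_k;x_i,x_j)^{-1}.$$

Fix $x_i,x_j$ and put $\varrho(y)=|y-x_i|\wedge|y-x_j|$. On $\mathcal G$, we may restrict all integrals below to $\varrho\ge1/n$. Use cylindrical coordinates around the line through $x_i$ and $x_j$. The set $\{\varrho\le r\}$ has axial length at most $4r$. Its transverse integral is $O(\log n)$, because $d-1\ge2$ and $\Delta\ge n^{-2}$. Thus

$$\int_{\varrho(y)\le r}\Delta(y;x_i,x_j)^{-2}\,dy\lesssim r\log n.\tag{D.2}$$

Also, $\int|y-x_i|^{-2}\,dy\lesssim1$. By the Mecke formula and the Poisson product formula, the remaining points contribute a factor at most $\exp(C\mu\log n)\lesssim1$. Powers of $m$ are absorbed into $C^m$. Integrating over the distinguished point or pair proves (5.4).

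**• Proof of (5.5).** If $m=2$, the summand is bounded by a constant. Otherwise, order the other points $y_1,\dots,y_{m-2}$ by increasing $\varrho$.

To interpolate $e_i$, group $x_j$ with $y_1$. To interpolate $e_j$, group $x_i$ with $y_1$. In both cases, group the remaining points as $(y_2,y_3),(y_4,y_5),\dots$, possibly leaving one last point alone.

Computing the area of the triangle $x_ix_jy_1$ from each of its bases gives

$$\Delta(x_i;x_j,y_1)\,\Delta(x_j;x_i,y_1)=\frac{\ell_{ij}^2\,\Delta(y_1;x_i,x_j)^2}{|y_1-x_i|\,|y_1-x_j|}\ge\ell_{ij}^2\,\Delta(y_1;x_i,x_j).$$

By (D.1), the quantity $\ell_{ij}^4\|e_i\|_*^2\|e_j\|_*^2$ is therefore at most $C^m$ times the product of:

- $\Delta(y_1;x_i,x_j)^{-2}$;
- $\Delta(x_i;y,y')^{-4}+\Delta(x_j;y,y')^{-4}$ for each later pair $(y,y')$;
- $|y-x_i|^{-4}+|y-x_j|^{-4}$ for a final unpaired point $y$.

We claim that

$$\iint_{\varrho(y)\le\varrho(y')\le r}\varrho(y)\,\Delta(x_i;y,y')^{-4}\,dy\,dy'\lesssim r\log n,\tag{D.3}$$

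and likewise with $x_j$. Let $a\le b$ be the two distances from $x_i$ to $y$ and $y'$, and let $\alpha$ be the angle between their directions. Then $\varrho(y)\le a$ and

$$\Delta(x_i;y,y')\ge\tfrac a2\max\{\sin\alpha,b\}.$$

For $d\ge3$, the angular integral of $\max\{\sin\alpha,b\}^{-4}$ is $O(b^{-2})$, and the radial measure is $O(a^2b^2\,da\,db)$. The left side of (D.3) is thus at most

$$C\iint a\cdot a^{-4}b^{-2}\cdot a^2b^2\,da\,db=C\iint a^{-1}\,da\,db.$$

Here $a\in[1/n,\sqrt d]$, and $b\in[0,r]\cup[\ell_{ij}-r,\ell_{ij}+r]$. This proves (D.3).

Now integrate in increasing order of $\varrho$. By (D.2), integrating $y_1$ produces a factor $\varrho(y_2)\log n$. By (D.3), each later pair absorbs the preceding factor $\varrho$ and produces the next one, at a cost $O(\log n)$. A final unpaired point also costs $O(\log n)$, since

$$\int\varrho(y)\,|y-x_i|^{-4}\,dy\le\int|y-x_i|^{-3}\,dy\lesssim\log n.$$

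The $(m-2)!$ orderings cancel the Poisson factorial. The expectation in (5.5) is therefore

$$\lesssim\mu^2\rho^d\sum_{m\ge2}(C\mu\log n)^{m-2}\lesssim\mu^2\rho^d,$$

provided $\mu\log n$ is small enough. ∎
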